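# Gaussian kernel Stein certificates for Rényi differential privacy without a coercivity assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Wirth, Trauthwein and Reinert bound the Rényi divergence between two outputs of an exponential mechanism by a kernel Stein discrepancy evaluated at the escort distribution. Their bound concerns finite-dimensional exponential families, and it assumes that the kernel is coercive. We remove both restrictions when the output and escort laws are log-Lipschitz perturbations of strongly log-concave measures. For general twice differentiable utilities, we prove that the ordinary Gaussian kernel is coercive, with an explicit constant of order $d^{-\lfloor\lambda\rfloor}$. Here $d$ is the output dimension, and $\lambda$ compares the Hessian of the privacy loss with its gradient. For every $\lambda$, no bounded kernel achieves a better order. We also show that a Poincaré inequality alone does not suffice once $\lambda>1$, and we give a task-aware version in which $d$ is replaced by the dimension of the task subspace.

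## 1 Introduction

Many private learning procedures release one sample from a density proportional to $\exp(u_{\mathbf D})$, where the utility $u_{\mathbf D}$ depends on the dataset $\mathbf D$. This is the exponential mechanism (McSherry and Talwar, 2007). To show that it satisfies Rényi differential privacy (RDP; Mironov, 2017), one must bound the Rényi divergence between the output laws $P$ and $Q$ of neighbouring datasets. This divergence involves normalising constants that are rarely known. For strongly concave utilities, Gopi, Lee and Liu (2022) give a tight bound in terms of the worst-case Lipschitz constant of the change in utility.

Wirth, Trauthwein and Reinert (2026), cited below as WTR, measure the change instead by a kernel Stein discrepancy (KSD) between $P$ and the escort distribution $Q_{\alpha|P}$. Their Theorem 4.13 states that, in a finite-dimensional exponential family,
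$$D_\alpha(Q\|P)\le \frac{C_{\mathrm H}}{2\alpha\kappa_{\mathrm H}}\operatorname{KSD}_K(P,Q_{\alpha|P})^2. \tag{1}$$
The constant $C_{\mathrm H}$ comes from an assumed Poincaré inequality. The constant $\kappa_{\mathrm H}$ comes from a coercivity assumption, which is itself a lower bound on the KSD. WTR verify coercivity in examples where the score difference is constant or the kernel is tailored to the sufficient statistic, and they leave kernel choice open.

Lower bounds on a KSD are delicate. The Stein log-Sobolev inequality, which bounds relative entropy by a squared KSD, fails for regular kernels (Duncan, Nüsken and Szpruch, 2023). Carrillo, Skrzeczkowski and Warnett (2024) prove it for unbounded kernels weighted by the target density. Chizat et al. (2026) use Sobolev interpolation for Riesz kernels on the torus. Vempala and Wibisono (2019) bound the Rényi divergence by the relative Fisher information of the escort, which dominates the squared KSD of a bounded kernel. We know of no earlier certificate for a fixed bounded kernel and general utilities whose constant is polynomial in the dimension.

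In this paper we

1. bound the relative Fisher information by the Gaussian KSD and a second-order term (Proposition 3.1);
2. deduce a certificate of the form (1) with no coercivity assumption and no sufficient statistic (Theorem 4.3);
3. show that its dependence on the dimension is optimal among all bounded kernels, even within exponential families (Theorem 4.8);
4. extend it to task subspaces (Proposition 5.1).

Our hypothesis on the shape of the output laws does not involve the kernel and allows multimodal laws. It covers the Gaussian and quartic families of WTR. It is stronger than their Poincaré assumption, and it excludes their Laplace family. Proposition 4.9 shows that some strengthening of this kind is unavoidable.

## 2 Preliminaries

**Notation and definitions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ for the operator norm. The Jacobian of a vector field $b$ is $\nabla b$. Fix $\alpha>1$. For $Q\ll P$ with $Z=\mathbb E_P[(dQ/dP)^\alpha]<\infty$, the Rényi divergence and the escort are
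$$D_\alpha(Q\|P)=\frac{\log Z}{\alpha-1},\qquad dQ_{\alpha|P}=Z^{-1}\Big(\frac{dQ}{dP}\Big)^\alpha dP .$$
A mechanism with output laws $P_{\mathbf D}$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(P_{\mathbf D'}\|P_{\mathbf D})\le\varepsilon$ for all neighbours $\mathbf D\sim\mathbf D'$.

Let $P_{\mathbf D}\propto e^{u_{\mathbf D}}dx$ on $\mathbb R^d$, with any base density absorbed into the utility. For a fixed pair put
$$P=P_{\mathbf D},\quad Q=P_{\mathbf D'},\quad f=u_{\mathbf D'}-u_{\mathbf D},\quad P_t\propto e^{tf}P\quad(0\le t\le\alpha).$$
Then $P_1=Q$ and $P_\alpha=Q_{\alpha|P}$, and $f$ is the privacy loss up to an additive constant.

**The escort KSD.** A kernel is a continuous positive semidefinite map $K:\mathbb R^d\times\mathbb R^d\to\mathbb R^{d\times d}$. Given a law $\rho$ and a vector field $b$, set
$$\mathcal E_K(b)=\mathbb E\big[b(X)^\top K(X,X')b(X')\big],\qquad X,X'\sim\rho\text{ independent}.$$
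We use the Langevin KSD in its score-difference form (WTR, Proposition A.1):
$$\operatorname{KSD}_K(P,Q_{\alpha|P})^2=\alpha^2\,\mathcal E_K(\nabla f),\qquad\rho=Q_{\alpha|P}. \tag{2}$$
Rescaling a kernel rescales the KSD, so comparisons need a normalisation. We call $K$ *normalised* if $K(x,x)\preceq I_d$ for all $x$. In that case $\mathcal E_K^{1/2}$ is a seminorm with $\mathcal E_K(b)^{1/2}\le\mathbb E_\rho|b|$. The Gaussian kernel
$$K_h(x,y)=k_h(x,y)I_d,\qquad k_h(x,y)=e^{-|x-y|^2/(2h)},$$
is normalised.

**The class of output laws.** For $\mu>0$ and $L\ge0$, let $\mathcal P(\mu,L)$ be the set of laws with density proportional to $e^{-V-W}$, where $V-\mu|x|^2/2$ is finite and convex and $W$ is $L$-Lipschitz. Put
$$C=C(\mu,L)=\mu^{-1}\exp\big(L^2/\mu+4L/\sqrt\mu\big).$$
In the strongly log-concave case, $C=1/\mu$.

Every $\rho\in\mathcal P(\mu,L)$ is the image of $\mathcal N(0,I_d)$ under a $\sqrt C$-Lipschitz map (Brigati and Pedrotti, 2024, Theorem 1.4). It therefore inherits the Gaussian Poincaré, logarithmic Sobolev and Talagrand inequalities. That is,
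$$\operatorname{Var}_\rho(g)\le C\,\mathbb E_\rho|\nabla g|^2, \tag{3}$$
and, whenever $\nu=g^2\rho$ is a probability measure,
$$W_2(\nu,\rho)^2\le2C\,\mathrm{KL}(\nu\|\rho)\le4C^2\,\mathbb E_\rho|\nabla g|^2. \tag{4}$$

## 3 Kernel Stein discrepancy and Fisher information

For a normalised kernel, $\mathcal E_K(b)\le\mathbb E_\rho|b|^2$. A certificate needs an inequality in the other direction, which the next proposition provides. Its proof is in Appendix B.1. For integers $m\ge0$ define
$$A_m(h)=\frac{(m+1)^{m+1}}{m^m}(1+\mu h)^m\le e(m+1)(1+\mu h)^m,\qquad A_0(h)=1 .$$

**Proposition 3.1 (Coercivity of the Gaussian kernel).** *Let $\rho\in\mathcal P(\mu,L)$, and let $b$ be a $C^1$ vector field with $b$ and $\nabla b$ in $L^2(\rho)$. For every $h>0$ and every integer $m\ge0$,*
$$\Big(1-\frac{6Cd}{h}\Big)\mathbb E_\rho|b|^2\le A_m(h)\,\mathcal E_{K_h}(b)+\frac{C}{m+1}\,\mathbb E_\rho\|\nabla b\|^2. \tag{5}$$

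For $m=0$ and $h\to\infty$ this is the Poincaré inequality. In general, the Poincaré constant can be divided by $m+1$ at the price of a factor of order $h^m$ in front of the kernel term.

**Remark 3.2 (Origin of the method).** The proof follows a conditional expectation along the heat flow, using the calculus of Klartag and Putterman (2021). Two recent preprints, arXiv:2612.44755 and arXiv:2612.27425, obtain Gaussian-rate polynomial approximation under strongly log-concave laws. The first adapts the Klartag–Putterman monotonicity to that setting.

If $b$ is orthogonal to all polynomials of degree at most $m$, then $\mathcal E_{K_h}(b)=O(h^{-m-1})$, and the kernel term in (5) vanishes as $h\to\infty$. For $L=0$, the resulting inequality follows from those preprints.

We add two ingredients. One is a comparison of conditional expectations with the Gaussian kernel. The other is the use of gaps in the spectrum of the smoothed law, which we derive from the comparison theorems of Milman (2018). These gaps lower the power of $h$ from $m+1$ to the optimal value $m$.

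## 4 The Gaussian KSD as privacy certificate

The proofs for this section are in Appendix B.2.

### 4.1 General exponential mechanisms

**Assumption 4.1.** The laws $P$ and $\rho=Q_{\alpha|P}$ belong to $\mathcal P(\mu,L)$. The function $f$ is $C^2$, and
$$M_1=\mathbb E_\rho|\nabla f|^2\quad\text{and}\quad M_2=\mathbb E_\rho\|\nabla^2f\|^2$$
are finite.

Define
$$\lambda=\frac{CM_2}{M_1},\qquad\gamma=\sup_x\|\nabla^2f(x)\|_{\rm op}\in[0,\infty],\qquad B=\min\{\alpha,(1+\alpha C\gamma)^2\},$$
with $\lambda=0$ if $f$ is constant. We call $\lambda$ the *frequency* of the pair. It is always finite under Assumption 4.1, and it does not depend on a kernel.

The condition on the escort often follows from the condition on $P$. Suppose $P\in\mathcal P(\mu_0,L_0)$. If $f$ is $G$-Lipschitz, then $\rho\in\mathcal P(\mu_0,L_0+\alpha G)$. If $\alpha\gamma<\mu_0$, then $\rho\in\mathcal P(\mu_0-\alpha\gamma,L_0)$.

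**Proposition 4.2 (Rényi divergence).** *Under Assumption 4.1, $D_\alpha(Q\|P)\le\frac{\alpha}{2}BCM_1$.*

With $B$ replaced by $\alpha$, this is Lemma 5 of Vempala and Wibisono (2019). The second term in $B$ restores the Gaussian dependence on $\alpha$ when $\alpha C\gamma$ is bounded. Combining Propositions 3.1 and 4.2 gives the main result.

**Theorem 4.3.** *Let Assumption 4.1 hold, let $h>6Cd$, and put $\theta=1-6Cd/h$.*

*(a) For every integer $m\ge0$,*
$$D_\alpha(Q\|P)\le\frac{BC}{2\alpha\theta}\Big(A_m(h)\operatorname{KSD}_{K_h}(P,Q_{\alpha|P})^2+\frac{\alpha^2CM_2}{m+1}\Big).$$

*(b) We have*
$$D_\alpha(Q\|P)\le\frac{BC}{2\alpha\kappa}\operatorname{KSD}_{K_h}(P,Q_{\alpha|P})^2,\qquad\kappa=\max_{m\ge0}\frac{\theta-\lambda/(m+1)}{A_m(h)}>0 .$$

*(c) Let $\lambda\le\bar\lambda$, $m=\lfloor\bar\lambda\rfloor$ and $\sigma=1-\bar\lambda/(m+1)$. The bandwidth $h=12Cd/\sigma$ gives*
$$\kappa\ge\frac{\sigma^{m+1}}{2e(m+1)(13\mu C)^m}\;d^{-m}.$$

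The bounds remain true when $M_2$, $\lambda$ and $\gamma$ are replaced by upper bounds. Suppose that $\mu$, $L$ and such upper bounds are common to all neighbouring pairs, and that the squared KSD is at most $\varepsilon$ for all of them. Then (b) gives $(\alpha,\frac{BC}{2\alpha\kappa}\varepsilon)$-RDP.

If only $M_2$ is uniformly bounded, (a) still gives $(\alpha,\varepsilon')$-RDP. After minimising over $m$, we have $\varepsilon'\to0$ as $\varepsilon\to0$. In both cases one data-independent kernel serves all pairs.

**Remark 4.4 (The Gaussian mechanism).** For a shift of $\mathcal N(0,\mu^{-1}I_d)$ we have $\lambda=\gamma=0$, $B=1$ and $\kappa=\theta$. As $h\to\infty$, (b) becomes the equality $D_\alpha=\operatorname{KSD}^2/(2\alpha\mu)$.

**Remark 4.5 (Kernel choice).** For $h'\le h$, the kernel $k_{h'}-(h'/h)^{d/2}k_h$ has a nonnegative Fourier transform. Hence every bandwidth gives a certificate, and so does every scale mixture of Gaussian kernels.

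The inverse multiquadric kernel $(1+|x-y|^2/h)^{-1/2}$ equals $\mathbb E\,k_{h/\xi^2}(x,y)$ with $\xi\sim\mathcal N(0,1)$. It puts fixed positive mass on bandwidths in $[h,2h]$, so it attains the order in (c).

We give two applications. The first returns to the setting of (1).

**Corollary 4.6 (Exponential families).** *Let $u_{\mathbf D}=\eta_{\mathbf D}^\top T+\log h_0$ define a minimal exponential family with $T\in C^2$. Let Assumption 4.1 hold for all neighbours with common $\mu$ and $L$.*

1. *If the matrices $\mathsf M_1=(\mathbb E_\rho[\nabla T_i^\top\nabla T_j])_{ij}$ and $\mathsf M_2=(\mathbb E_\rho\operatorname{tr}[\nabla^2T_i\nabla^2T_j])_{ij}$ are finite, then $\lambda\le C\|\mathsf M_1^{-1/2}\mathsf M_2\mathsf M_1^{-1/2}\|_{\rm op}$.*
2. *If $T$ is a polynomial of degree at most two, then $\lambda\le C\|\operatorname{Cov}(\rho)^{-1}\|_{\rm op}$.*
3. *If $\lambda\le\bar\lambda<\infty$ and $\gamma\le\bar\gamma<\infty$ for all neighbours, then both assumptions behind (1) hold for $K_h$ with $h>6Cd$. One may take $C_{\mathrm H}=C$ and $\kappa_{\mathrm H}=\kappa/(1+\alpha C\bar\gamma)^2$, with $\kappa$ evaluated at $\bar\lambda$.*

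The second application has no sufficient statistic of fixed dimension.

**Corollary 4.7 (Logistic posterior sampling).** *Let $\ell(t)=\log(1+e^{-t})$ and*
$$u_{\mathbf D}(x)=-\frac{\mu_0}{2}|x|^2-\sum_i\ell(z_i^\top x),\qquad|z_i|\le1 .$$
*Suppose $\mu=\mu_0-(\alpha-1)/4>0$. Then Theorem 4.3 applies to every neighbouring pair with $C=1/\mu$, $\gamma\le1/4$ and $M_2\le1/8$. If a record is added or removed, then also $\lambda\le1/\mu$.*

### 4.2 Optimality among bounded kernels

The power $d^{\lfloor\bar\lambda\rfloor}$ cannot be lowered by any choice of normalised kernel, even one designed for the mechanism.

**Theorem 4.8.** *Let $\mu,\bar\gamma>0$, $\bar\lambda\ge0$, $m=\lfloor\bar\lambda\rfloor$ and $d\ge m+1$. There are finitely many pairs $P\ne Q$ in one regular minimal exponential family on $\mathbb R^d$ with the following properties. Each pair satisfies Assumption 4.1 with $L=0$, $\lambda\le\bar\lambda$ and $\gamma\le\bar\gamma$. For every normalised kernel $K$, at least one of the pairs satisfies*
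$$D_\alpha(Q\|P)\ge\frac{d^{\,m}}{9(m+1)^{m+2}}\cdot\frac{C}{2\alpha}\operatorname{KSD}_K(P,Q_{\alpha|P})^2 .$$

Consider strongly log-concave pairs with $\lambda\le\bar\lambda$ and $\alpha C\gamma\le1$. By Theorems 4.3 and 4.8, the best constant that a normalised kernel can achieve in (1) over this class is
$$\frac{d^{\lfloor\bar\lambda\rfloor}}{\alpha\mu},$$
up to factors depending only on $\bar\lambda$. The Gaussian kernel attains it.

### 4.3 The Poincaré inequality alone

In this subsection we drop Assumption 4.1. Suppose instead that $\gamma<\infty$ and that every $P_t$, $0\le t\le\alpha$, satisfies (3) with some constant $C_P$. Put $\lambda_P=C_PM_2/M_1$.

**Proposition 4.9.** *(a) If $\lambda_P<1$, the constant kernel $I_d$ gives*
$$D_\alpha(Q\|P)\le\frac{C_Pe^{2\alpha C_P\gamma}}{2\alpha(1-\lambda_P)}\operatorname{KSD}_{I_d}(P,Q_{\alpha|P})^2 .$$
*(b) For every $\bar\lambda>1$ there is a sequence of pairs on $\mathbb R$, with common $C_P$ and $\gamma$ and with $\lambda_P\le\bar\lambda$, along which*
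$$\operatorname{KSD}_K(P,Q_{\alpha|P})^2/D_\alpha(Q\|P)\to0$$
*for every normalised kernel $K$.*

So a Poincaré inequality yields certificates below frequency one and none above it. The class $\mathcal P(\mu,L)$ yields them at every frequency.

## 5 Task-aware certificates

Rényi Pufferfish privacy (Pierquin et al., 2024) requires $D_\alpha(Q\|P)\le\varepsilon$ only for the output laws conditioned on protected pairs of secrets. Theorem 4.3 concerns one pair at a time, so it applies to these laws, with $f=\log(dQ/dP)$.

When the protected changes lie in a public subspace, the constant improves. Let $\mathbb S\subseteq\mathbb R^d$ have dimension $r$ and orthonormal basis $U\in\mathbb R^{d\times r}$. Following the projector construction in Proposition 5.6 of WTR, set
$$K_{\mathbb S}(x,y)=k_h(U^\top x,U^\top y)\,UU^\top .$$

**Proposition 5.1.** *Let $f\in C^2$ satisfy $\nabla f(x)\in\mathbb S$ for all $x$, and let $M_1,M_2<\infty$. Suppose that the images of $P$ and $Q_{\alpha|P}$ under $U^\top$ belong to $\mathcal P(\mu,L)$. (For $L=0$ this holds whenever $P$ and $Q_{\alpha|P}$ belong to $\mathcal P(\mu,0)$.) Then Theorem 4.3 holds with $K_{\mathbb S}$ in place of $K_h$ and $r$ in place of $d$.*

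The proof is in Appendix B.3. The certified quantity is the divergence between the full outputs, and the ambient dimension does not appear.

**Example 5.2.** In the quartic family of Corollary 5.8 of WTR, $f(x)=\delta(a^\top x)^2/2$ and $\mathbb S=\operatorname{span}(a)$. There the constant kernel gives zero KSD, and WTR use an unbounded kernel built from the sufficient statistic. Proposition 5.1 certifies the same family with a bounded Gaussian kernel, with $r=1$ and $\lambda=C/\mathbb E_\rho[(a^\top X)^2]$.

## 6 Conclusion

For log-Lipschitz perturbations of strongly log-concave laws, coercivity of the Gaussian kernel holds automatically. The resulting certificates apply to general smooth utilities, and their dependence on the dimension is the best possible for a bounded kernel. We have not optimised the dependence on $L$, the factor $B$, or the constants that depend only on the frequency. As with (1), a privacy guarantee requires a bound on the KSD that is uniform over the protected pairs.

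## Appendix A. Heat flow setup

Let $\rho\in\mathcal P(\mu,L)$ and $X\sim\rho$. Let $Y_s=X+\sqrt s\,\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $X$. Write $\varphi_s$ for the density of $\mathcal N(0,sI_d)$, and $\rho_s=\rho*\varphi_s=e^{-V_s}$ for the density of $Y_s$. Besides (3) and (4), we use the following two results.

**Hessian bounds** (Brigati and Pedrotti, 2024, Theorem 1.3, with the square expanded). For $s>0$,
$$\mu_sI_d\preceq\nabla^2V_s\preceq s^{-1}I_d, \tag{6}$$
where
$$\mu_s=\frac{\mu}{1+\mu s}-e_s,\qquad e_s=\frac{2L}{\sqrt s\,(1+\mu s)^{3/2}}+\frac{L^2}{(1+\mu s)^2}.$$

**Spectral comparison** (Milman, 2018, Theorems 1.1, 1.2 and 1.7). For a smooth probability density $\nu=e^{-\Psi}$ on $\mathbb R^d$, let $\omega_1(\nu)\le\omega_2(\nu)\le\cdots$ be the min–max values of the self-adjoint operator $-\Delta+\nabla\Psi\cdot\nabla$ on $L^2(\nu)$. For $\mathcal N(0,I_d)$ these are nonnegative integers $n_j\to\infty$.

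- If $\nabla^2\Psi\succeq cI_d$ with $c>0$, then $\omega_j(\nu)\ge cn_j$.
- If $\nabla^2\Psi\preceq cI_d$, then $\omega_j(\nu)\le cn_j$.
- If an $M$-Lipschitz map pushes $\nu$ to $\nu'$, then $\omega_j(\nu')\ge\omega_j(\nu)/M^2$.

Finally, define
$$C_s=(s+\mu^{-1})\exp\Big(\int_s^\infty e_t\,dt\Big).$$
Since $\int_0^\infty e_t\,dt=4L/\sqrt\mu+L^2/\mu$ and $e_s=O(s^{-2})$ at infinity,
$$C_0=C,\qquad C_s'=\mu_sC_s,\qquad C_s\ge s+\mu^{-1},\qquad\lim_{s\to\infty}\mu_sC_s=1. \tag{7}$$

## Appendix B. Proofs

### B.1 Proofs for Section 3

Write $\mathcal L_s=-\Delta+\nabla V_s\cdot\nabla$.

**Lemma B.1 (Gaps in the spectrum).** *For $s>0$ and every integer $m\ge0$, the operator $\mathcal L_s$ on $L^2(\rho_s)$ has no spectral value $\omega$ with $m/s<\omega<(m+1)/C_s$.*

*Proof.* We show that
$$n_j/C_s\le\omega_j(\rho_s)\le n_j/s. \tag{8}$$
The upper bound follows from (6) and spectral comparison.

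For the lower bound we use the flow of Kim and Milman (2012). Take $r>s$ so large that $\mu_r>0$. The heat equation can be written as
$$\partial_t\rho_t+\nabla\cdot\big(\tfrac12\rho_t\nabla V_t\big)=0 .$$
By (6), the smooth field $\frac12\nabla V_t$ is Lipschitz uniformly in $t\in[s,r]$. Its flow is therefore a diffeomorphism pushing $\rho_s$ to $\rho_r$. Any two trajectories satisfy
$$\frac{d}{dt}|y_t-y_t'|^2\ge\mu_t|y_t-y_t'|^2 .$$
By (7), the inverse of the flow is $\sqrt{C_s/C_r}$-Lipschitz. Hence
$$\omega_j(\rho_s)\ge\frac{C_r}{C_s}\,\omega_j(\rho_r)\ge\frac{\mu_rC_r}{C_s}\,n_j .$$
Letting $r\to\infty$ proves (8).

In particular $\omega_j(\rho_s)\to\infty$, so these values make up the whole spectrum. Each integer $n_j$ is either at most $m$ or at least $m+1$, and the claim follows. ∎

**Lemma B.2 (Conditional expectations).** *Let $g\in C^1(\mathbb R^d)$ with $g$ and $\nabla g$ in $L^2(\rho)$. For $h>0$ and every integer $m\ge0$,*
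$$\mathbb E_\rho g^2\le A_m(h)\,\mathbb E\big[\mathbb E[g(X)\mid Y_h]^2\big]+\frac{C}{m+1}\mathbb E_\rho|\nabla g|^2 .$$

*Proof.* All terms are continuous in the $H^1(\rho)$ norm, so after a cutoff we may take $g$ compactly supported. Put
$$g_s(y)=\mathbb E[g(X)\mid Y_s=y]=\frac{((g\rho)*\varphi_s)(y)}{\rho_s(y)}$$
and
$$N(s)=\int g_s^2\rho_s,\qquad E(s)=\int|\nabla g_s|^2\rho_s,\qquad F(s)=\int(\mathcal L_sg_s)^2\rho_s .$$

*Step 1: regularity.* Given $Y_s=y$, the law of $X$ is proportional to $e^{x^\top y/s-|x|^2/(2s)}\rho(dx)$. It belongs to $\mathcal P(\mu+1/s,L)$, so its centred moments are bounded uniformly in $y$.

A spatial derivative of $g_s$ of order $k$ is $s^{-k}$ times a conditional joint cumulant of the bounded variable $g(X)$ and $k$ coordinates of $X$. It is therefore bounded. Also, $\nabla V_s$ grows at most linearly, by (6), and $\rho_s$ has Gaussian decay. These bounds are locally uniform in $s>0$. They justify the differentiations and integrations by parts below, and they place $g_s$ in the domain of $\mathcal L_s$.

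*Step 2: derivatives of $N$ and $E$.* This is the computation of Klartag and Putterman (2021, Section 2). Let $\mathcal D=\partial_s-\frac12\Delta+\nabla V_s\cdot\nabla$. Both $\rho_s$ and $g_s\rho_s$ solve the heat equation. Hence $\mathcal Dg_s=0$, and
$$\frac d{ds}\int\phi_s\rho_s=\int(\mathcal D\phi_s)\rho_s$$
for $\phi_s=g_s^2$ and for $\phi_s=|\nabla g_s|^2$. Direct calculation gives
$$\mathcal D(g_s^2)=-|\nabla g_s|^2,\qquad\mathcal D|\nabla g_s|^2=-\|\nabla^2g_s\|^2-2\nabla g_s^\top\nabla^2V_s\nabla g_s .$$
The integrated Bochner formula reads
$$F=\int\big(\|\nabla^2g_s\|^2+\nabla g_s^\top\nabla^2V_s\nabla g_s\big)\rho_s .$$
Together with (6), these identities yield
$$N'=-E,\qquad E'\le-F-\mu_sE. \tag{9}$$

*Step 3: using the gap.* Set
$$c_s=\frac{m+1}{C_s},\qquad\beta_s=\min\Big\{\frac ms,\,c_s\Big\},\qquad G=N-\frac{E}{c_s}.$$
By (7), $(1/c_s)'=\mu_s/c_s$. So (9) gives $G'\ge-E+F/c_s$.

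By Lemma B.1, $\mathcal L_s$ has no spectrum in $(\beta_s,c_s)$. Hence $(\mathcal L_s-\beta_s)(\mathcal L_s-c_s)\succeq0$ as a quadratic form, and in particular
$$F\ge(\beta_s+c_s)E-\beta_sc_sN .$$
Substituting gives $G'\ge-\beta_sG$. Since $G\le N$, we obtain for $0<s<h$
$$G(s)\le\exp\Big(\int_0^h\beta_t\,dt\Big)N(h). \tag{10}$$
Now use $C_t\ge t+1/\mu$ and substitute $x=\mu t$:
$$\int_0^h\beta_t\,dt\le\int_0^{\mu h}\min\Big\{\frac mx,\frac{m+1}{1+x}\Big\}dx\le m\log(1+\mu h)+\int_0^\infty\frac{\min\{m/x,1\}}{1+x}\,dx .$$
The last integral is $0$ for $m=0$, and it is $\log(m+1)+m\log(1+1/m)$ for $m\ge1$. So the exponential in (10) is at most $A_m(h)$.

*Step 4: the limit $s\to0$.* The conditional laws satisfy (3) with constant $\pi_s=C(\mu+1/s,L)$, and $\pi_s/s\to1$. Therefore
$$0\le\mathbb E_\rho g^2-N(s)=\mathbb E\operatorname{Var}(g(X)\mid Y_s)\le\pi_s\,\mathbb E_\rho|\nabla g|^2\to0 .$$
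Moreover $\nabla g_s(Y_s)=s^{-1}\operatorname{Cov}(X,g(X)\mid Y_s)$. Cauchy–Schwarz and two applications of (3) give $E(s)\le(\pi_s/s)^2\,\mathbb E_\rho|\nabla g|^2$. Hence
$$\liminf_{s\to0}G(s)\ge\mathbb E_\rho g^2-\frac{C}{m+1}\mathbb E_\rho|\nabla g|^2 ,$$
and (10) completes the proof. ∎

**Proof of Proposition 3.1.** Put $\epsilon=Cd/h$. We may assume $\epsilon<1/6$, since otherwise (5) is trivial. By homogeneity and translation invariance, we may also assume $\mathbb E_\rho|b|^2=1$ and $\mathbb E_\rho X=0$. Then (3) gives $\mathbb E_\rho|X|^2\le Cd$. Write $\Lambda=C\,\mathbb E_\rho\|\nabla b\|^2$, and define
$$w(x)=e^{-|x|^2/(2h)},\qquad z=\mathbb E_\rho w^2,\qquad\tilde\rho=w^2\rho/z,\qquad\tilde b=b/w .$$
Then $\tilde\rho\in\mathcal P(\mu,L)$ and $z\,\mathbb E_{\tilde\rho}|\tilde b|^2=1$. We will apply Lemma B.2 to $\tilde\rho$ and the coordinates of $\tilde b$.

*The gradient term.* Let $\nu=|b|^2\rho$. By (4), $W_2(\nu,\rho)\le2\sqrt{C\Lambda}$. Hence $(\mathbb E_\nu|X|^2)^{1/2}\le\sqrt{Cd}+2\sqrt{C\Lambda}$. Since $\nabla\tilde b=(\nabla b+b\,x^\top/h)/w$,
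$$\big(Cz\,\mathbb E_{\tilde\rho}\|\nabla\tilde b\|^2\big)^{1/2}\le\sqrt\Lambda+\frac Ch\big(\sqrt d+2\sqrt\Lambda\big)\le(1+2\epsilon)\sqrt\Lambda+\epsilon .$$
By Cauchy–Schwarz,
$$Cz\,\mathbb E_{\tilde\rho}\|\nabla\tilde b\|^2\le(1+3\epsilon)\big((1+2\epsilon)\Lambda+\epsilon\big). \tag{11}$$

*The kernel term.* We have $\varphi_h(y-x)=\varphi_h(y)e^{x^\top y/h}w(x)$. Therefore
$$\int\frac{\varphi_h(y-x)\varphi_h(y-x')}{\varphi_h(y)}\,dy=e^{x^\top x'/h}=\frac{k_h(x,x')}{w(x)w(x')} .$$
Let $\tilde\rho_h=\tilde\rho*\varphi_h$, and let $\tilde b_h=((\tilde b\tilde\rho)*\varphi_h)/\tilde\rho_h$ be the conditional expectation under $\tilde\rho$. Since $bw\rho=z\tilde b\tilde\rho$, Fubini's theorem gives
$$\mathcal E_{K_h}(b)=\int\frac{|(bw\rho)*\varphi_h|^2}{\varphi_h}=z\int|\tilde b_h|^2\,\frac{z\tilde\rho_h}{\varphi_h}\,\tilde\rho_h .$$
By Jensen's inequality and the centring of $\rho$, for every $y$,
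$$\frac{z\tilde\rho_h(y)}{\varphi_h(y)}=\mathbb E_\rho\exp\Big(\frac{X^\top y}{h}-\frac{3|X|^2}{2h}\Big)\ge e^{-3\epsilon/2}.$$
It follows that
$$z\int|\tilde b_h|^2\tilde\rho_h\le e^{3\epsilon/2}\,\mathcal E_{K_h}(b). \tag{12}$$

*Conclusion.* Apply Lemma B.2, sum over the coordinates, and multiply by $z$. With $\varsigma=(1+2\epsilon)(1+3\epsilon)$, the bounds (11) and (12) give
$$1\le e^{3\epsilon/2}A_m(h)\,\mathcal E_{K_h}(b)+\frac{\varsigma\Lambda}{m+1}+\epsilon\varsigma .$$
We have $e^{3\epsilon/2}\le1+3\epsilon\le\varsigma$ and $1/\varsigma\ge e^{-5\epsilon}\ge1-5\epsilon$. Dividing by $\varsigma$ therefore yields
$$1-6\epsilon\le A_m(h)\,\mathcal E_{K_h}(b)+\frac{\Lambda}{m+1},$$
which is (5). ∎

### B.2 Proofs for Section 4

Let $\psi(t)=\log\mathbb E_Pe^{tf}$. This function is continuous on $[0,\alpha]$, with $\psi(0)=0$ and $\psi''(t)=\operatorname{Var}_{P_t}(f)$ on $(0,\alpha)$. Also
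$$D_\alpha(Q\|P)=\frac{\psi(\alpha)-\alpha\psi(1)}{\alpha-1}.$$
If $\psi''\le M$, then $\psi(t)-Mt^2/2$ is concave and vanishes at $0$, which gives $D_\alpha\le\alpha M/2$. The same argument applies to lower bounds. Thus
$$\frac\alpha2\inf_{0<t<\alpha}\operatorname{Var}_{P_t}(f)\le D_\alpha(Q\|P)\le\frac\alpha2\sup_{0<t<\alpha}\operatorname{Var}_{P_t}(f). \tag{13}$$
We write $M_1(t)=\mathbb E_{P_t}|\nabla f|^2$, so that $M_1(\alpha)=M_1$.

**Proof of Proposition 4.2.** Let $R=d\rho/dP$. By Jensen's inequality,
$$Z^{-1/\alpha}=\mathbb E_\rho R^{1/\alpha-1}\ge\exp\big((1/\alpha-1)\,\mathrm{KL}(\rho\|P)\big).$$
So $D_\alpha(Q\|P)\le\mathrm{KL}(\rho\|P)$. By (4) for $P$, this is at most $C\alpha^2M_1/2$.

Now let $\gamma<\infty$. Up to a constant, the potential of $P_t$ is a convex combination of the potentials of $P$ and $\rho$. Hence $P_t\in\mathcal P(\mu,L)$, and (4) for $P_t$ gives $W_2(\rho,P_t)\le C(\alpha-t)\sqrt{M_1}$. Since $\nabla f$ is $\gamma$-Lipschitz, an optimal coupling yields
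$$\sqrt{M_1(t)}\le\sqrt{M_1}+\gamma W_2(\rho,P_t)\le(1+\alpha C\gamma)\sqrt{M_1}. \tag{14}$$
By (3) and (13), $D_\alpha(Q\|P)\le\frac\alpha2C(1+\alpha C\gamma)^2M_1$. The smaller of the two bounds is the claim. ∎

**Proof of Theorem 4.3.** Proposition 3.1 with $b=\nabla f$, together with (2), gives
$$\theta M_1\le\frac{A_m(h)}{\alpha^2}\operatorname{KSD}_{K_h}(P,Q_{\alpha|P})^2+\frac{CM_2}{m+1}.$$
Inserting this into Proposition 4.2 proves (a).

Since $CM_2=\lambda M_1$, the same inequality gives
$$\alpha^2\kappa M_1\le\operatorname{KSD}_{K_h}(P,Q_{\alpha|P})^2. \tag{15}$$
The terms defining $\kappa$ are positive for large $m$ and tend to zero, so the maximum exists and is positive. Proposition 4.2 now gives (b).

In (c) we have $\theta=1-\sigma/2$, so $\theta-\lambda/(m+1)\ge\sigma/2$. Also $1+\mu h\le13\mu Cd/\sigma$, because $\mu C\ge1$. The bound on $\kappa$ follows. ∎

**Proof of Corollary 4.6.** Here $f=\delta^\top T$ with $\delta=\eta_{\mathbf D'}-\eta_{\mathbf D}$, so $M_i=\delta^\top\mathsf M_i\delta$. Minimality and positivity of the density give $\mathsf M_1\succ0$. This proves the first claim.

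For the second, write $\nabla f(x)=Sx+c$ with $S$ symmetric. Then $M_2=\|S\|^2$ and
$$M_1\ge\operatorname{tr}(S\operatorname{Cov}(\rho)S)\ge\|S\|^2/\|\operatorname{Cov}(\rho)^{-1}\|_{\rm op}.$$

For the third, Assumption 4.11 of WTR reads $\operatorname{Var}_{P_t}(f)\le C_{\mathrm H}M_1(t)$, which follows from (3). Their Assumption 4.12 asks that a weighted average of $M_1(t)$ over $[0,\alpha]$ be at most $\mathcal E_{K_h}(\nabla f)/\kappa_{\mathrm H}$. This follows from (14) and (15). ∎

**Proof of Corollary 4.7.** We use $0\le\ell''\le\min\{1/4,|\ell'|\}$. If the record $z$ is replaced by $z'$, then $f(x)=\ell(z^\top x)-\ell(z'^\top x)$. The only nonconvex term in the potential of the escort is $-(\alpha-1)\ell(z^\top x)$. So $P$ and $\rho$ lie in $\mathcal P(\mu,0)$.

The matrix $\nabla^2f$ is a difference of two positive semidefinite matrices, each of rank at most one and norm at most $1/4$. Hence $\gamma\le1/4$ and $M_2\le1/8$.

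Adding or removing a record corresponds to $z=0$ or $z'=0$. Then $\|\nabla^2f\|\le|\nabla f|$ pointwise, so $\lambda\le C$. ∎

**Proof of Theorem 4.8.** For $m=0$, take a nonzero shift of $\mathcal N(0,\mu^{-1}I_d)$. Then $D_\alpha=\alpha|\nabla f|^2/(2\mu)\ge\operatorname{KSD}_K^2/(2\alpha\mu)$.

For $m\ge1$ we use a dimension count of the kind familiar from lower bounds for kernel regression (Ghorbani et al., 2021).

*The family.* Put
$$q=d\Big/\binom d{m+1}\le(m+1)^{m+1}d^{-m}.$$
Choose $v$ with $1/(\mu(1+q))<v<1/\mu$, and let $\rho=\mathcal N(0,vI_d)$. For $S\subseteq\{1,\dots,d\}$ with $|S|=m+1$, define
$$p_S(x)=\big((m+1)v^m\big)^{-1/2}\prod_{i\in S}x_i,\qquad\hat p_S=p_S+\sqrt q\,x_1 .$$
The fields $\nabla p_S$ are orthonormal in $L^2(\rho)$, and
$$\mathbb E_\rho|\nabla\hat p_S|^2=1+q,\qquad\mathbb E_\rho\|\nabla^2\hat p_S\|^2=\frac mv,\qquad\operatorname{Var}_\rho(\hat p_S)=v\Big(\frac1{m+1}+q\Big).$$
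By the choice of $v$, the function $g=\hat p_S$ satisfies the strict inequalities
$$\frac{\mathbb E_\rho\|\nabla^2g\|^2}{\mu\,\mathbb E_\rho|\nabla g|^2}<m,\qquad\operatorname{Var}_\rho(g)>\frac1{\mu(m+1)}. \tag{16}$$

Let $g_S(x)=\chi(x/R)\hat p_S(x)$, where $\chi\in C_c^\infty$ equals one near the origin. As $R\to\infty$, $g_S\to\hat p_S$ in $H^2(\rho)$. Fix $R$ so large that every $g_S$ satisfies (16) and $\mathbb E_\rho|\nabla g_S-\nabla\hat p_S|^2\le q$.

The functions $g_S$ are bounded, and they are linearly independent modulo constants. With base measure $\rho$, they generate a regular minimal exponential family. For $\tau>0$ consider the pairs
$$P_S\propto e^{-\alpha\tau g_S}\rho,\qquad Q_S\propto e^{-(\alpha-1)\tau g_S}\rho .$$
Each has $f=\tau g_S$ and escort $\rho$, so its frequency is below $m$ by (16).

Since $1/v>\mu$, for small $\tau$ we have $P_S\in\mathcal P(\mu,0)$ and $\gamma\le\bar\gamma$. As $\tau\to0$, the densities $dP_t/d\rho$ tend to one uniformly. By (13) and (16), we can therefore fix $\tau$ such that, for all $S$,
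$$D_\alpha(Q_S\|P_S)\ge\frac{\alpha\tau^2}{2\mu(m+1)}. \tag{17}$$
By the same uniform convergence, the reversed pairs also meet the constraints when $\tau$ is small. So the set of pairs may be taken symmetric.

*The kernel.* Let $K$ be normalised, and let $(\phi_k)$ be an orthonormal basis of its reproducing kernel Hilbert space. Then
$$\mathcal E_K(b)=\sum_k\big(\mathbb E_\rho[b^\top\phi_k]\big)^2,\qquad\sum_k|\phi_k(x)|^2=\operatorname{tr}K(x,x)\le d .$$
Bessel's inequality gives $\sum_S\mathcal E_K(\nabla p_S)\le d$. So $\mathcal E_K(\nabla p_S)\le q$ for some $S$.

For this $S$, the triangle inequality for $\mathcal E_K^{1/2}$ gives $\mathcal E_K(\nabla g_S)\le9q$. Hence $\operatorname{KSD}_K(P_S,\rho)^2\le9q\alpha^2\tau^2$. Comparing with (17), and using the bound on $q$, proves the theorem. ∎

**Proof of Proposition 4.9.** (a) The laws $P$ and $\rho$ have all moments, and $\nabla f$ grows at most linearly. So $M_1(t)$ is continuous on $[0,\alpha]$. On $(0,\alpha)$ we have $M_1'(t)=\operatorname{Cov}_{P_t}(|\nabla f|^2,f)$. Cauchy–Schwarz and the Poincaré inequality give $|M_1'(t)|\le2C_P\gamma M_1(t)$. Hence $M_1(t)\le e^{2\alpha C_P\gamma}M_1$.

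The Poincaré inequality for the coordinates of $\nabla f$ gives
$$(1-\lambda_P)M_1\le|\mathbb E_\rho\nabla f|^2=\alpha^{-2}\operatorname{KSD}_{I_d}(P,\rho)^2 .$$
Now apply (13), with $\operatorname{Var}_{P_t}(f)\le C_PM_1(t)$.

(b) Let $\rho(dx)=\frac12e^{-|x|}dx$, which has Poincaré constant $4$. For nonzero $\chi\in C_c^\infty(0,\infty)$ and $\zeta=e^{x/2}\chi$,
$$\frac{\mathbb E_\rho[\zeta'^2]}{\mathbb E_\rho[\zeta^2]}=\frac14+\frac{\int\chi'^2}{\int\chi^2}.$$
After dilating $\chi$, this ratio is less than $\bar\lambda/4$. For $j\ge1$ put
$$f_j(x)=\tau\int_{-\infty}^{x-j}\zeta,\qquad P^{(j)}\propto e^{-\alpha f_j}\rho,\qquad Q^{(j)}\propto e^{f_j}P^{(j)}.$$
Every pair has escort $\rho$. The ratio $M_2/M_1$, the constant $\gamma$ and the oscillation $\Omega=\sup f_j-\inf f_j$ do not depend on $j$.

By the Holley–Stroock perturbation bound, all the interpolating laws satisfy (3) with $C_P=4e^{\alpha\Omega}$. So $\lambda_P\le\bar\lambda$ when $\tau$ is small.

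For a normalised kernel, $\operatorname{KSD}_K(P^{(j)},\rho)\le\alpha\,\mathbb E_\rho|f_j'|=O(e^{-j})$. On the other hand, every interpolating law satisfies
$$\operatorname{Var}_{P_t}(f_j)\ge\frac{e^{-\alpha\Omega}}{2}\inf_{a\in\mathbb R}\int_j^\infty(f_j-a)^2e^{-x}\,dx=c\,e^{-j},$$
where $c>0$ does not depend on $j$. By (13), $\operatorname{KSD}_K^2/D_\alpha=O(e^{-j})$. ∎

### B.3 Proof for Section 5

**Proof of Proposition 5.1.** Since $\nabla f\in\mathbb S$, we can write $f(x)=\bar f(U^\top x)$. Let $\bar P$, $\bar Q$ and $\bar\rho$ be the images of $P$, $Q$ and $\rho$ under $U^\top$. Then $\bar Q\propto e^{\bar f}\bar P$ and $\bar\rho\propto e^{\alpha\bar f}\bar P$. So $\bar\rho$ is the escort of the projected pair, and $D_\alpha(\bar Q\|\bar P)=D_\alpha(Q\|P)$.

We have $\nabla f=U\nabla\bar f$ and $\nabla^2f=U\nabla^2\bar f\,U^\top$. Hence $M_1$, $M_2$ and $\gamma$ are the same for both pairs, and
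$$\operatorname{KSD}_{K_{\mathbb S}}(P,\rho)=\operatorname{KSD}_{K_h}(\bar P,\bar\rho).$$
Now apply Theorem 4.3 in $\mathbb R^r$. The statement for $L=0$ follows from Prékopa's theorem, by which orthogonal projections preserve $\mu$-strong log-concavity. ∎
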